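# How Quickly Can an Unknown Reversible Markov Chain Be Sampled Exactly?

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Suppose that a Markov chain on $n$ states is available only through a subroutine `RandomSuccessor`$(u)$, which simulates one step from $u$. Wilson [16] showed how to draw a state from exactly the stationary distribution: grow a random spanning tree by cycle popping, and report its root. This takes at most $22\tau$ calls on average, where $\tau$ is the mean hitting time.

We ask how far this bound can be improved for *reversible* chains. The answer involves a parameter $\Lambda$, the size of the smallest electrical network of a certain kind. Write $p$ for the smallest nonzero probability of a move between distinct states.

- On every reversible chain, every exact sampler makes at least $(n+\Lambda)/50$ calls on average, even if it was designed with that chain in mind.
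- One exact sampler, which is told only the state space, comes within a factor $O(p^{-1}\log^2 n)$ of this bound on every reversible chain. It can be exponentially faster than the mean hitting time.
- No sampler can avoid the factor $p^{-1}$.
- On some chains, sampling exactly takes $\Omega(\sqrt n/\log^2 n)$ times as many calls as sampling with error $n^{-8}$.

Throughout, $P$ is an irreducible reversible chain on a set $V$ of $n\ge2$ states, with stationary distribution $\pi$. Its graph $G$ joins distinct states $u$ and $v$ when $P(u,v)>0$. An *exact sampler* is a randomized algorithm that, for every such chain on $V$, halts with probability 1 and outputs a $\pi$-distributed state. We count only calls to `RandomSuccessor`, and we allow arithmetic on real random variables. Logarithms are natural.

A *network* $c$ gives each edge $e$ of $G$ a conductance $c_e\ge0$. Its *size* is $|c|=\sum_e c_e$, and $R_c(u,v)$ is the effective resistance between $u$ and $v$. Define

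$$\Lambda=\min\Big\{\,|c| \;:\; R_c(u,v)\le \log\frac1{\pi(u)\pi(v)}\ \text{ for all } u\ne v\Big\}.$$

The random walk on $c$ has commute times $2|c|R_c(u,v)$. Thus $\Lambda$ is a commute time, optimized over all weightings of $G$ and discounted for improbable states.

**Theorem 1** *On every irreducible reversible chain, every exact sampler calls* `RandomSuccessor` *at least $(n+\Lambda)/50$ times on average.*

All four theorems stated in this section are proved in §3.

The new sampler does not run a random walk. It works on a connected spanning subgraph $H$ of $G$, and regards each edge of $H$ as two opposite *arcs*. Given a number $s_a>0$ for each arc $a$, the subroutine `Clocks`$(s)$ returns independent gamma variables $T_a$ with shape $s_a$ and rate $P(a)$.

To implement `Clocks`, take each state $u$ in turn and call `RandomSuccessor`$(u)$ at the times of a simulated Poisson process of rate 1. Stop when every arc $a$ leaving $u$ has occurred $\lceil s_a\rceil$ times, and let $T_a$ be the time of its $\lceil s_a\rceil$th occurrence. If $s_a$ is not an integer, multiply $T_a$ by an independent $\mathrm{Beta}(s_a,\lceil s_a\rceil-s_a)$ variable.

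Let $k$ be a network on $H$ with all conductances at least 2. We also use $k$ as a vector of shapes, giving both arcs of $e$ the shape $k_e$. Let $\theta^{uv}$ be the unit current from $u$ to $v$ in this network, viewed as an antisymmetric function on arcs. For a reference state $r$, put

$$X_{uv}(T)=-\sum_a\theta^{uv}_a\log T_a,\qquad\quad Y_v(T)=e^{X_{rv}(T)}\prod_a\frac{\Gamma(k_a+\theta^{rv}_a)}{\Gamma(k_a)} .$$

Then $X_{uv}$ estimates $\log(\pi(v)/\pi(u))$. The procedure `Attempt` (Figure 1) turns these estimates into an exact sample. It proposes a state $u$, and *adds the current from $r$ to $u$ to the shapes*. Whatever positive thresholds $B(v)$ it is given, it returns $u$ with probability proportional to $\pi(u)$.

```
Attempt(r, k, B)
    choose u with probability proportional to B(u)
    T ← Clocks(k + θ^{ru})
    if Y_v(T) > B(v) for some state v then
        return Failure
    with probability Y_u(T)/B(u) return u
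    return Failure
```

Figure 1: One attempt at an exact sample.

The arguments of `Attempt` affect only its cost and its chance of success. They are chosen by `Plan` (Figure 2), which measures probable states accurately and improbable states roughly. It uses the following notation.

- $\lambda=\lceil20\log n\rceil$ and $J=\lceil\log_2n\rceil$.
- $[c]$ is the network with conductance $4\lambda+\lceil c_e\rceil$ on each edge $e$ of $H$.
- For $A\subseteq V$, $c_A$ is a smallest network on $H$ in which any two states of $A$ are at resistance at most 1. Finding it is a convex program.

The main procedure `RandomState` tries larger and larger budgets.

```
RandomState
    for i ← 0, 1, 2, ...
        M ← n⌈1.001^i⌉
        call RandomSuccessor M/n times at each state
        H ← the graph of pairs between which a move was seen
        if H is connected then
            do the next two lines, giving up if they need more than M calls
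                (r, k, B) ← Plan(H)
                Clocks(k + 1)            (a rehearsal; discard the result)
            if they finished then
                u ← Attempt(r, k, B)
                if u ≠ Failure then return u

Plan(H)
    A ← V;  c ← 0
    for Δ ← 2^J, 2^(J−1), ..., 2, 1
        c ← c + 12λ c_A/Δ
        k ← [12λ c_A/Δ²]
        T ← Clocks(k)
        r ← a state of A such that X_rv(T) ≤ 0 for all v in A
        A ← { v in A : X_rv(T) ≥ −3Δ − λ }
    for each state v
        if v is in A then B(v) ← exp(X_rv(T) + 3) else B(v) ← exp(1 − λ)
    return (r, [c], B)
```

Figure 2: The sampler. Within `Plan`, $X$ is computed from the most recent $k$ and $T$.

**Theorem 2** `RandomState` *is an exact sampler. On every irreducible reversible chain it calls* `RandomSuccessor` *$O\big((n+\Lambda)\,p^{-1}\log^2n\big)$ times on average.*

So when $1/p$ is at most polylogarithmic in $n$, the optimal cost of each individual chain is $n+\Lambda$ up to logarithmic factors. Equal conductances show that $\Lambda=O(n)$ on bounded-degree expanders and $\Lambda=O(n\log n)$ on square grids, whatever $\pi$ may be.

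For a comparison with $\tau$, consider the *Metropolis chain with energy $U$* on $\{0,\dots,n-1\}$. It moves from $i$ to each neighbor $j$ with probability $\frac12\min(1,e^{U(i)-U(j)})$, and otherwise stays put. Take $U(i)=\min(i,n-1-i)$. Each endpoint has probability at least $1/4$, and the midpoint has exponentially small probability. Hence $\tau$ and the mixing time are $e^{\Omega(n)}$. But $p\ge1/(2e)$ and $\Lambda=\Theta(n^2)$, so the optimal cost is between $\Omega(n^2)$ and $O(n^2\log^2n)$.

The factor $1/p$ is the price of searching for rare moves.

**Theorem 3** *Let $0<p\le1/4$. For every exact sampler there is an irreducible symmetric chain, with $\Lambda=O(n)$ and with all nonzero off-diagonal entries at least $p$, on which it makes $\Omega(n/p)$ calls on average. If $p\ge1/n$, another exact sampler makes only $O(n\log^2n)$ calls on average on that chain.*

Finally, $\Lambda$ measures a cost that is particular to exact sampling.

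**Theorem 4** *There is an algorithm whose output is within $n^{-8}$ of $\pi$ in total variation for every irreducible reversible chain, and which makes $O(n\log^2n)$ calls on average on the Metropolis chain with energy $U(i)=\min(i,\lceil\sqrt n\,\rceil)$. On that chain every exact sampler makes $\Omega(n^{3/2})$ calls on average.*

## 2. Relation to Previous Work

### 2.1. Exact sampling from an unknown chain

Asmussen, Glynn, and Thorisson [3] proved that exact sampling is possible when only the number of states is known. Aldous [1] gave an efficient approximate sampler, and Lovász and Winkler [12] gave an exact one whose cost is polynomial in the maximum hitting time. The $O(\tau)$ bound of Wilson [16], developed further with Propp [15], is the best general bound that we know of. These algorithms do not need reversibility, whereas ours does. The lower bound applies to all of the exact ones.

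| Algorithm | Chains | Expected number of calls |
|---|---|---|
| Asmussen, Glynn, Thorisson [3] | irreducible | no bound given |
| Lovász, Winkler [12] | irreducible | polynomial in the maximum hitting time |
| Propp, Wilson [15], coupling from the past | irreducible | $O(\text{cover time})$ |
| Wilson [16], cycle popping | irreducible | $O(\tau)$ |
| Theorem 2 | reversible | $O((n+\Lambda)p^{-1}\log^2n)$ |
| Any exact sampler (Theorem 1) | each reversible chain | $\Omega(n+\Lambda)$ |

Table 1: Exact samplers that are given no bound on the mixing time.

The closest earlier work is by Fotakis, Kalavasis, and Tzamos [6], who sample exactly from a distribution observed through comparisons between the endpoints of random edges. A comparison can be simulated with $O(1/p)$ calls to `RandomSuccessor`, by racing the two arcs of an edge. They learn the distribution approximately, use the estimate to flatten a Markov chain, and then couple from the past. The idea that an estimate can remove energy barriers without spoiling exactness is thus already in their paper.

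Their bound is at least $n/\gamma$, where $\gamma=O(1/n)$ is the spectral gap of the Laplacian of the edge distribution, so it is at least quadratic in $n$. Using that edge distribution as a network shows that $\Lambda\le2/\gamma$.

Other work makes different assumptions. Benjamini and Morris [4] sample approximately from walks on regular graphs. Göbel, Liu, Manurangsi, and Pappik [8] sample exactly given a mixing bound and access to the transition matrix. Morina, Łatuszyński, Nayar, and Wendland [14] use perfect sampling to build Bernoulli factories for rational functions.

### 2.2. Estimation and lower bounds

Several of our tools are borrowed. Huber [10] converted coin flips into gamma variables, so that the relative error of an estimate has a known law. Hendrickx, Olshevsky, and Saligrama [9] related the error of least-squares estimates from pairwise comparisons to effective resistance. Ghosh, Boyd, and Saberi [7] treated the minimization of resistance as a convex program.

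`Plan` follows the method of elimination with optimal designs that Fiez, Jain, Jamieson, and Ratliff [5] used for linear bandits. Inequality (2) below is the standard change-of-measure bound of sequential testing; see [11].

What we believe to be new is the parameter $\Lambda$, the lower and upper bounds in terms of it, the shifting of gamma shapes by a current, and the separations in Theorems 3 and 4.

## 3. Proofs of Theorems

We use some standard facts about networks [2, 13]. Resistances do not increase when conductances do, and $R_{tc}=R_c/t$. With $\mathcal E_c(\varphi)=\sum_{e=\{u,v\}}c_e(\varphi(u)-\varphi(v))^2$, in a connected network

$$R_c(x,y)=\max\{(\varphi(x)-\varphi(y))^2:\mathcal E_c(\varphi)=1\}.\tag{1}$$

The unit currents in a network $k$ satisfy

$$\theta^{uv}+\theta^{vw}=\theta^{uw},\qquad |\theta^{uv}_a|\le1,\qquad \sum_e(\theta^{uv}_e)^2/k_e=R_k(u,v).$$

In particular $X_{uv}+X_{vw}=X_{uw}$, so the state $r$ required in each round of `Plan` exists.

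Write $\ell(u)=\log(1/\pi(u))$. For $u\ne v$ we have $\ell(u)+\ell(v)\ge\log4>1$.

**Proof of Theorem 1:** Let $N_u$ be the expected number of calls at $u$ when the chain is $P$. Let $N=\sum_uN_u$, which we may assume to be finite.

First we show that $N\ge n-1$. For $u\ne x$, consider the event that the sampler outputs $x$ without making a call at $u$. Slow down $u$ by multiplying the probability of each move out of it by $\delta$, and letting it hold otherwise. The chain stays reversible, and the probability of the event does not change. But the stationary probability of $x$ tends to 0 with $\delta$, so the event has probability 0. Thus the sampler makes a call at every state other than its output.

Next let $P'$ be a reversible chain with the same nonzero entries as $P$, and with stationary distribution $\pi'$. Let $W$ be the product of $P'(u,v)/P(u,v)$ over all the steps $(u,v)$ that the sampler observes. Exactness for $P'$ gives $E_P[W;\text{ output }x]=\pi'(x)$. By Jensen's inequality,

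$$E_P[\log W\mid\text{output }x]\le\log(\pi'(x)/\pi(x)).$$

Averaging over $x$ and evaluating $E_P\log W$ by Wald's identity, we get

$$\sum_x\pi(x)\log\frac{\pi(x)}{\pi'(x)}\ \le\ \sum_uN_u\sum_vP(u,v)\log\frac{P(u,v)}{P'(u,v)}.\tag{2}$$

The sampler defines a network

$$c_{\{u,v\}}=(N_u+1)P(u,v)+(N_v+1)P(v,u),$$

of size at most $N+n$. We will bound its resistances. Given $\varphi:V\to\mathbb R$, put

$$d_{uv}=\max(\varphi(u)-\varphi(v),0),\qquad z(u)=\sum_vP(u,v)e^{-d_{uv}},\qquad P'(u,v)=\frac{P(u,v)e^{-d_{uv}}}{z(u)}.$$

The quantity $\pi(u)e^{\varphi(u)}z(u)P'(u,v)=\pi(u)P(u,v)e^{\min(\varphi(u),\varphi(v))}$ is symmetric in $u$ and $v$. So $P'$ is reversible, and $\pi'(u)=\pi(u)e^{\varphi(u)}z(u)/Z$ for a normalizing constant $Z$.

Since $\log z\le z-1$, and $e^{-d}\le1-d+d^2/2$ for $d\ge0$, the inner sum on the right of (2) is

$$\sum_vP(u,v)d_{uv}+\log z(u)\le\tfrac12\sum_vP(u,v)d_{uv}^2 .$$

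Hence the right side of (2) is at most $\mathcal E_c(\varphi)/2$.

Since $z\le1$, the left side of (2) is at least $\log Z-\bar\varphi$, where $\bar\varphi=\sum_u\pi(u)\varphi(u)$. For any state $x$ we have $Z\ge\pi(x)e^{\varphi(x)}z(x)$, and by Jensen and Cauchy–Schwarz

$$\log z(x)\ge-\sum_vP(x,v)d_{xv}\ge-\sqrt{\mathcal E_c(\varphi)}.$$

Therefore

$$\varphi(x)-\bar\varphi\ \le\ \ell(x)+\sqrt{\mathcal E_c(\varphi)}+\mathcal E_c(\varphi)/2 .$$

Suppose that $\mathcal E_c(\varphi)=1$. Applying the last inequality to $\sqrt{2\ell(x)}\,\varphi$ gives

$$\varphi(x)-\bar\varphi\le1+\sqrt{2\ell(x)}.\tag{3}$$

Adding (3) for $-\varphi$ at a state $y\neq x$, we find

$$\varphi(x)-\varphi(y)\le2+2\sqrt{\ell(x)+\ell(y)}\le4\sqrt{\ell(x)+\ell(y)}.$$

By (1), $R_c(x,y)\le16(\ell(x)+\ell(y))$. The network $16c$ then shows that $\Lambda\le16(N+n)$. As $n\le2N$, we conclude that $n+\Lambda\le50N$. □

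Applied to Wilson's sampler, Theorem 1 yields the inequality $n+\Lambda\le1100\,\tau$ for all reversible chains.

We turn to the algorithm. Reversibility says that $P(x,y)/P(y,x)=\pi(y)/\pi(x)$ on each edge. Since $\theta^{uv}$ is a unit flow from $u$ to $v$, it follows that

$$\prod_aP(a)^{\theta^{uv}_a}=\frac{\pi(v)}{\pi(u)}.\tag{4}$$

Write $\rho_v=\pi(v)/\pi(r)$. Say that $T$ *passes* if $Y_v(T)\le B(v)$ for all $v$. Let $g$ be the probability that the output of `Clocks`$(k)$, with unshifted shapes, passes.

**Lemma 5** `Attempt`$(r,k,B)$ *returns $u$ with probability $g\rho_u/\sum_vB(v)$.*

**Proof:** The output of `Clocks`$(s)$ has density

$$f_s(T)=\prod_a\frac{P(a)^{s_a}\,T_a^{s_a-1}\,e^{-P(a)T_a}}{\Gamma(s_a)}.$$

The definition of $Y_u$ and (4) give

$$f_{k+\theta^{ru}}(T)\,Y_u(T)=\rho_u\,f_k(T).$$

Integrate this over the passing $T$, a set that does not depend on $u$, and divide by $\sum_vB(v)$. □

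**Lemma 6** *Let every $k_e$ be at least $4\lambda$, and let $T$ be the output of* `Clocks`$(k)$.

*(a) If $\Delta\ge1$ and $R_k(u,v)\le\Delta^2/(12\lambda)$, then $X_{uv}(T)$ is within $\Delta$ of $\log(\pi(v)/\pi(u))$ except with probability $2e^{-\lambda}$.*

*(b) Suppose that for each $v$ there is a $\Delta_v\ge1$ with $B(v)\ge e^{2\Delta_v}\rho_v$ and $R_k(r,v)\le\Delta_v/(12\lambda)$. Then $g\ge1/2$.*

**Proof:** For $\kappa\ge1$ and $|t|\le\kappa/2$, the product formula for the gamma function gives

$$1\le\frac{\Gamma(\kappa+t)\Gamma(\kappa-t)}{\Gamma(\kappa)^2}=\prod_{j\ge0}\Big(1-\frac{t^2}{(\kappa+j)^2}\Big)^{-1}\le e^{3t^2/\kappa}.\tag{5}$$

Here we used $-\log(1-x)\le4x/3$ for $0\le x\le1/4$, and $\sum_j(\kappa+j)^{-2}\le2/\kappa$.

By (4), the error in (a) is $\xi=-\sum_a\theta^{uv}_a\log(P(a)T_a)$. The variables $P(a)T_a$ are independent gamma variables of rate 1. So the two arcs of an edge $e$ contribute to $Ee^{s\xi}$ the ratio in (5), with $\kappa=k_e$ and $t=s\theta^{uv}_e$. Thus

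$$Ee^{s\xi}\le e^{3s^2R_k(u,v)}\qquad\text{for }|s|\le2\lambda.$$

Markov's inequality with $s=\pm2\lambda/\Delta$ bounds each tail by $e^{\lambda-2\lambda}$, which proves (a).

For (b), inequality (5) also gives $\log Y_v\le X_{rv}+3R_k(r,v)\le X_{rv}+\Delta_v$. By (a), $X_{rv}\le\log\rho_v+\Delta_v$ for all $v$, except with probability $2ne^{-\lambda}\le1/2$. □

Part (a) tolerates a resistance proportional to $\Delta^2$. In part (b) the gamma factors, which make the sample exact, require a resistance that is linear in $\Delta$. This difference is the source of Theorem 4.

**Lemma 7** *If no shape exceeds the corresponding entry of $[c]+1$, then* `Clocks` *makes $O((n\lambda+|c|)/p)$ calls on average.*

**Proof:** Fix a state $u$. Let $T'_a$ be the time of the $\lceil s_a\rceil$th occurrence of an arc $a$ leaving $u$. The expected number of calls at $u$ equals $E\max_aT'_a$. Since $P(a)\ge p$, we have $Ee^{pT'_a/2}\le2^{\lceil s_a\rceil}$. By Jensen's inequality,

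$$E\max_aT'_a\le\frac2p\log\sum_a2^{\lceil s_a\rceil}\le\frac2p\Big(\log n+4\lambda+2+\sum_{e\ni u}c_e\Big).$$

Now sum over $u$. □

Call a run of `Plan` *accurate* if, in each round, $X_{uv}$ is within $\Delta$ of $\log(\pi(v)/\pi(u))$ for all $u,v$ in the set $A$ with which that round begins. By Lemma 6(a), a run with no budget is inaccurate with probability at most $(J+1)n^2e^{-\lambda}\le n^{-16}$. This holds for every connected $H$.

Let $m$ be a most probable state, and put $h(v)=\log(\pi(m)/\pi(v))$.

**Lemma 8** *In an accurate run of* `Plan`*, a state removed in round $\Delta$ has $h>2\Delta+\lambda$, and a state kept in that round has $h\le4\Delta+\lambda$. The final $r$ has $h(r)\le1$. Given the output of such a run,* `Attempt` *succeeds with probability at least $1/112$.*

**Proof:** In round $\Delta$, each $X_{uv}$ with $u,v\in A$ is within $\Delta$ of $h(u)-h(v)$. Hence $X_{rm}\ge-\Delta$, and $m$ is never removed. A removed state has $X_{rv}<-3\Delta-\lambda$, so $h(v)>2\Delta+\lambda$. A kept state has $X_{mv}=X_{rv}-X_{rm}\ge-3\Delta-\lambda$, so $h(v)\le4\Delta+\lambda$. In the last round, $0\ge X_{rm}\ge h(r)-1$.

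Let $\Delta_v$ be the round in which $v$ is removed, or 1 if $v$ is never removed. Both $v$ and the final $r$ belong to $A$ at the start of round $\Delta_v$. The term added to $c$ in that round ensures that $R_{[c]}(r,v)\le\Delta_v/(12\lambda)$.

A removed state has $e^{2\Delta_v}\rho_v\le e^{1-\lambda}=B(v)$. A surviving state has $e^2\rho_v\le B(v)\le e^4\rho_v$. So Lemma 6(b) gives $g\ge1/2$. Also

$$\sum_vB(v)\le e^4\sum_v\rho_v+ne^{1-\lambda}\le(e^4+1)\sum_v\rho_v ,$$

and Lemma 5 finishes the proof. □

**Proof of Theorem 2:** By Lemma 5, whatever has happened earlier, each call to `Attempt` returns $u$ with probability proportional to $\pi(u)$. So it is enough to prove the bound on the expected number of calls, which implies that the algorithm halts.

*An iteration with budget $M$ makes at most $3M$ calls on average.* At most $2M$ calls precede `Attempt`. Condition on the output of `Plan`, and let $S$ be the number of calls that the rehearsal would make if it were not cut off. The call to `Attempt` costs at most $ES$ on average, because its shapes are at most $k+1$. It is reached only if $S\le M$.

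After $M$ calls, the rehearsal needs no more occurrences of any arc than it did at the start. Therefore $ES\le M+\Pr[S>M]\,ES$. Since $ES$ is finite, $\Pr[S\le M]\,ES\le M$, as required.

*An iteration with a large budget succeeds with probability at least $1/224$.* Let $M_0=C(n+\Lambda)\lambda^2/p$ for a large absolute constant $C$, and suppose that $M\ge M_0$. Each edge of $G$ is missed with probability at most $(1-p)^{M/n}\le e^{-\lambda}$. So $H=G$ except with probability $n^{-18}$. Assume that $H=G$, and imagine running `Plan` and the rehearsal with no budget.

A spanning tree with conductances $n-1$ shows that $|c_A|\le n^2$ for every $A$. The first round therefore adds at most $12\lambda n$ to $|c|$.

Consider a later round $\Delta$, all of whose predecessors were accurate. By the argument of Lemma 8, each $v\in A$ has

$$\ell(v)\le h(v)+\log n\le8\Delta+2\lambda.$$

Scaling the network that defines $\Lambda$ gives $|c_A|\le(16\Delta+4\lambda)\Lambda$. So for as long as the run is accurate,

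$$|c|\le12\lambda n+\sum_\Delta12\lambda\Big(16+\frac{4\lambda}\Delta\Big)\Lambda=O(\lambda n+\lambda^2\Lambda).$$

The networks $12\lambda c_A/\Delta^2$ used in the rounds have total size at most $|c|$, and `Clocks` is called $J+2$ times. By Lemma 7, the expected number of calls made before any inaccuracy has occurred is $O((n+\Lambda)\lambda^2/p)$.

For large $C$, Markov's inequality shows that the run is accurate and over budget with probability at most $1/4$. Hence with probability at least $1/2$, the iteration reaches `Attempt` after an accurate run of `Plan`. Lemma 8 gives the claim.

The iterations with $M<M_0$ cost $O(M_0)$ in total. So do the later ones, since $1.001\,(1-1/224)<1$. □

At least one factor of $\log n$ in Theorem 2 is needed. The Metropolis chain with constant energy has $p=1/2$ and $\Lambda=O(n^2/\log n)$. In the proof of Theorem 1, bound $Z$ below by its terms in a set $Q$ instead of by one term. Then (3) becomes

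$$\min_Q\varphi-\bar\varphi\le1+\sqrt{2\log(1/\pi(Q))}.$$

So the first and last thirds of the path are at resistance $O(1)$ in the sampler's network. A path of $L$ edges and size at most $|c|$ has resistance at least $L^2/|c|$, by Cauchy–Schwarz. Hence $N=\Omega(n^2)$.

**Proof of Theorem 3:** Divide $V$ into two halves, each with at least $n'=\lfloor n/2\rfloor$ states, and put a balanced binary tree on each. Let $P_0$ move along each tree edge with probability $1/4$ and hold otherwise. For $a$ in the first half and $b$ in the second, form $P_{ab}$ by transferring probability $p$ from holding at $a$ to the move $a\to b$, and likewise for $b\to a$. This chain is symmetric and its graph has diameter $O(\log n)$. Since $\ell\equiv\log n$, constant conductances give $\Lambda=O(n)$.

On $P_{ab}$ an exact sampler must see a move between the halves. Suppose instead that with positive probability it outputs $x$, say in the first half, without seeing one. Change $P(b,a)$ to $\delta p$, returning the difference to the holding probability at $b$. The new chain is reversible, because its graph is a tree. Runs that see no move between the halves are at least as likely as before. But $x$ now has stationary probability at most $\delta$, which is a contradiction for small $\delta$.

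Couple the run on $P_{ab}$ with a run of the same program on $P_0$, so that they agree until a move between the halves is seen. Let $M_u$ be the expected number of calls at $u$ among the first $t=\lfloor n'/(2p)\rfloor$ calls on $P_0$. The run on $P_{ab}$ sees such a move within $t$ calls with probability at most $p(M_a+M_b)$. The average of this bound over $a$ and $b$ is at most $pt/n'\le1/2$. For some $a$ and $b$ the expected number of calls is therefore at least $(t+1)/2\ge n'/(4p)$.

Now fix this $a$ and $b$, and suppose that $p\ge1/n$. Let $H$ be the graph of $P_{ab}$, a tree of diameter $L=O(\log n)$. The second sampler makes $4\lambda$ calls at each state and $\lceil\lambda/p\rceil$ more at $a$. If some edge of $H$ is not seen, it runs `RandomState`. Otherwise it repeats `Attempt` on $H$ until it succeeds, with $r=a$, $k\equiv12\lambda L$ and $B\equiv e^2$.

This sampler is exact. Indeed $g>0$ for every reversible chain whose graph contains $H$, since $T$ passes whenever each arc pointing away from $r$ has a sufficiently larger value than its reverse.

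On $P_{ab}$ it runs `RandomState` with probability at most $ne^{-\lambda}$, which contributes $O(1)$ calls on average. Each attempt succeeds with probability at least $1/(2e^2)$, by Lemmas 5 and 6(b). The expected cost of an attempt is at most the sum over arcs of the rounded-up shape divided by the probability of the arc. This is $O(\lambda^2(n+1/p))=O(n\log^2n)$. □

**Proof of Theorem 4:** Put $K=\lceil\sqrt n\,\rceil$. For the given chain,

$$\sum_ie^{-U(i)}\le\frac1{1-1/e}+ne^{-K}\le e,$$

so $\ell(0)+\ell(n-1)\le K+2$. Every network has $R_c(0,n-1)\ge(n-1)^2/|c|$. Thus $\Lambda\ge(n-1)^2/(K+2)$, and Theorem 1 gives the lower bound.

The approximate sampler repeats the following steps independently until they produce a state.

1. Sweep through the states, making one call at each, until the graph $H$ of observed moves is connected.
2. Run `Plan`$(H)$ with no budget, and keep its final $A$, $r$ and $B$.
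3. Run `Attempt` with $k=[12\lambda c_A]$, letting $u$ and $v$ range over $A$ only.

The proofs of Lemmas 5 and 6 apply with this restriction. So step 3 returns $u\in A$ with probability proportional to $\pi(u)$. After an accurate run it succeeds with probability at least $1/(2e^4)$, and $\pi(V\setminus A)\le ne^{-\lambda}$ by Lemma 8. Each repetition therefore succeeds with probability at least $1/110$. For every irreducible reversible chain, the total variation error is at most $110n^{-16}+n^{-19}\le n^{-8}$.

It remains to bound the cost of one repetition on the given chain, where $p\ge1/(2e)$ and $h(i)=\min(i,K)$. We may assume that $n$ is so large that $\lambda\le K/4$ and $K\geq 8$. Step 1 takes $O(n\log n)$ calls on average. The first round of `Plan` has $12\lambda|c_A|/\Delta^2\le12\lambda$. In a later round with accurate predecessors there are two cases.

- If $8\Delta+\lambda<K$, then $A\subseteq[0,8\Delta+\lambda]$. So $|c_A|\le(8\Delta+\lambda)^2$, and $12\lambda|c_A|/\Delta^2=O(\lambda^3)$.
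- Otherwise $\Delta\ge K/16$. Since $|c_A|\le n^2$, we get $12\lambda|c_A|/\Delta^2=O(\lambda n)$.

After an accurate run the final $A$ lies in $[0,4+\lambda]$, so in step 3 we have $12\lambda|c_A|=O(\lambda^3)$. As $\lambda^2=O(n)$, Lemma 7 shows that each of these $J+2$ calls to `Clocks` costs $O(n\lambda)$ on average.

An inaccuracy has probability at most $n^{-16}$, and the expected cost after one is $O(n^2\lambda^2)$. The total is therefore $O(n\log^2n)$. □

## Note

Theorems 1 and 2 are far apart when $p$ is small. On the complete graph, for instance, Wilson's $O(n)$ bound is better than that of Theorem 2. We have not determined the optimal cost for all reversible chains with small $p$, or for chains that are not reversible. For constant $p$, we do not know whether the $\log^2n$ in Theorem 2 can be lowered to $\log n$.
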